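# Width-Scaled PINN: Sharp $H^1$ Stability of the $L^2$ Boundary Loss in Two-Layer Elliptic PDE Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard loss of Physics-Informed Neural Networks (PINNs) does not control the $H^1$ error of general trial functions, which has motivated Sobolev boundary penalties. We ask how wide a two-layer network must be to exhibit this failure. For elliptic problems on $C^2$ domains in any dimension, we prove that the $L^2$ boundary penalty with weight $m^2/\log m$ restores $H^1$ stability on networks of width $m$. The estimate holds for every $C^2$ activation and needs no bound on the parameters. Sine networks show that the weight is optimal, including the logarithm. Corners change the answer: on every polytope, the stability constant of tanh networks is $e^{\Theta(m)}$. The proof combines power sum inequalities on interior discs with a windowed Fourier transform that preserves the width.

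## 1 Introduction

A PINN approximates the solution of a partial differential equation (PDE) by minimizing the residuals of the equation and of the boundary condition in $L^2$. Zhou, Chen, Luo and Xiang [1] use oscillating harmonic polynomials on the disc to show that this loss can tend to zero while the $H^1$ error stays of order one. Their remedy, Sobolev-Stable Boundary Enforcement (SSBE), measures the boundary residual in $H^1(\partial\Omega)$. They then analyze it on two-layer networks.

Their counterexample, however, is not presented as a sequence of networks. One neuron can oscillate arbitrarily fast along the boundary, but the oscillation continues into the domain, where the PDE residual detects it. Hiding it requires cancellation between neurons. We determine how many neurons this takes.

**Problem Settings.** Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain. Write $\|\cdot\|$ and $\|\cdot\|_\partial$ for the norms of $L^2(\Omega)$ and $L^2(\partial\Omega)$. For a class $\mathcal N$ of trial functions, define the stability constant of the standard loss by
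$$
\kappa(\mathcal N)=\sup_{0\ne v\in\mathcal N}\frac{\|v\|_{H^1(\Omega)}^2}{\|\Delta v\|^2+\|v\|_\partial^2}.
$$
The example in [1] shows that $\kappa(H^2(\Omega))=\infty$ on the disc. Our objective is to **find the growth of $\kappa$ on two-layer networks of width $m$ with unrestricted parameters**.

**Width-Scaled Boundary Penalty.** For the problem $\mathcal Lu=f$ in $\Omega$, $u=g$ on $\partial\Omega$, the answer leads to the loss
$$
\mathcal R_m(v)=\|\mathcal Lv-f\|^2+\Lambda_m\|v-g\|_\partial^2,\qquad \Lambda_m=\frac{m^2}{\log m},\quad m\ge2 .
$$
It involves no boundary charts and no derivatives of $g$.

For general trial classes, the standard loss controls the $H^{1/2}$ error [2] and no stronger Sobolev norm [3]. Müller and Zeinhofer [3, Remark 10] note that interpolation gives more only if the $H^2$ norm of the network is bounded separately. Existing remedies change the boundary norm [1, 4] or build the boundary condition into the ansatz [3, 5]. An inverse inequality would also suffice, but Bernstein-type inequalities fail for shallow networks [6]. Ling, Ma and Sun [7] therefore impose them as constraints on the admissible networks. Our estimate needs no such constraint.

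The closest mathematical work is Oskolkov's [8, 9]. He showed that, for harmonic functions on the disc, $L^2$ approximation by $m$ ridge functions with free directions behaves like polynomial approximation of degree between $m^{2-\varepsilon}$ and $m^2$. The exponent 2, the use of Chebyshev–Fourier analysis and the idea of colliding directions come from that work. The power sum argument is due to Halász and Kós; see [10, 11]. For fixed directions, our estimates are related to the coercivity theorem of Aronszajn and Smith [12], which gives no rate in $m$. To our knowledge, the stability estimates below, the passage to general domains and operators, and the effect of corners are new.

Our contributions are as follows.

- **Sharp stability on smooth domains.** The loss $\mathcal R_m$ controls the $H^1$ error up to a small approximation term, for operators with variable coefficients. On every $C^2$ domain, the largest possible order of $\kappa$ is exactly $m^2/\log m$.
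- **Control of the SSBE loss.** With the weight $\Lambda_m^2$, the $L^2$ penalty controls the SSBE boundary term itself. This weight is also optimal.
- **Exponential instability at corners.** On polytopes, $\log\kappa\asymp m$ for tanh networks. No activation or Lipschitz domain gives faster growth.

Section 2 fixes the setting. Section 3 constructs the counterexamples, and Section 4 presents the stability analysis. The technical proofs are in Appendices A–C.

## 2 Mathematical Setup and Preliminaries

### 2.1 PDEs and Assumptions

Let $\mathcal L_0=-\operatorname{div}(A\nabla\,\cdot\,)$ and $\mathcal L=\mathcal L_0+\mathbf b\cdot\nabla+c$.

**Assumption 1.** The domain $\Omega$ is of class $C^2$. The matrix $A$ is symmetric, Lipschitz and uniformly positive definite, and $\mathbf b,c\in L^\infty(\Omega)$. The operator $\mathcal L$ is injective on $H_0^1(\Omega)$, and the solution $u$ belongs to $H^2(\Omega)$.

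By elliptic regularity and the Fredholm alternative, $\mathcal L_0$ and $\mathcal L$ are then isomorphisms from $H^2\cap H_0^1$ onto $L^2$. We write $\delta(x)=\operatorname{dist}(x,\partial\Omega)$. Constants $C$ and $c_i$ are positive and depend only on $\Omega$ and $\mathcal L$. A *polytope* is a Lipschitz domain whose closure is a finite union of simplices.

### 2.2 Two-Layer Networks

Define
$$
\Sigma_m^\sigma=\Big\{\sum_{j=1}^m a_j\sigma(w_j\cdot x+\beta_j)\Big\},\qquad
\Sigma_m=\Big\{\sum_{j=1}^m\sigma_j(w_j\cdot x):\ \sigma_j\in C^2(\mathbb R)\Big\},
$$
with arbitrary real parameters. Then $\Sigma_m^\sigma\subset\Sigma_m$ for every $\sigma\in C^2$, including $\sin$, $\tanh$ and $\mathrm{ReLU}^3$. We call the elements of $\Sigma_m$ *ridge sums* and the $\sigma_j$ their *profiles*. Put
$$
\operatorname{App}_m(u)=\inf_{\tilde v\in\Sigma_m}\|D^2(u-\tilde v)\|\le\|u\|_{H^2(\Omega)} .
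$$

Our upper bounds are preserved under $C^2$ limits, so in their proofs we take the profiles to be polynomials. We also allow complex profiles there. This class is preserved by differentiation, affine changes of variables, restriction to planes, and convolution with compactly supported measures.

### 2.3 Two Classical Facts

Let $T_n,U_n$ be the Chebyshev polynomials and $\mathbb D$ the unit disc.

**(F1)** (Logan–Shepp [13]) For unit vectors $a,a'\in\mathbb R^2$,
$$
\int_{\mathbb D}U_n(x\cdot a)\,U_{n'}(x\cdot a')\,dx=\delta_{nn'}\,\frac{\pi}{n+1}\,U_n(a\cdot a').
$$

**(F2)** (Lachance–Saff–Varga [14]) For each $p\ge1$ there is a polynomial $S$ of degree at most $p$ with $S(0)=1$, $S(1)=0$ and
$$
\max_{|z|=1}|S(z)|=\Big(\sec\frac{\pi}{2(p+1)}\Big)^{p+1}\le e^{2/(p+1)} .
$$

## 3 Failure of the Standard Loss at Finite Width

**Theorem 3.1 (Counterexamples of width $m$).** *Let $\Omega$ be a bounded Lipschitz domain and let $m$ be large.*

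1. *There is $v\in\Sigma_m^{\sin}$ with $\|v\|_{H^1(\Omega)}=1$ and $\|\Delta v\|^2+\|v\|_\partial^2\le C/\Lambda_m$.*
2. *If $\Omega$ is a polytope, there is $v\in\Sigma_m^{\tanh}$ with $\|v\|_{H^1(\Omega)}=1$ and $\|\Delta v\|^2+\|v\|_\partial^2\le Ce^{-c_0m}$.*

*Proof.* After a rigid motion, $0\in\partial\Omega$ and $\Omega\subset\{x_1>0\}$. For large $N$, consider the harmonic function $H=e^{-Nx_1+iNx_2}$ and set $M=\|\nabla H\|=\sqrt2N\|H\|$. Integration over $\Omega\cap B(0,1/N)$ gives $M^2\ge N^{2-d}/C$. The trace inequality gives
$$
\|H\|_\partial^2\le C\|H\|\,\|H\|_{H^1(\Omega)}\le CM^2/N .
$$
Suppose that the real and imaginary parts of a function $\Phi$ are networks of width $m$, and that
$$
\|\Phi-H\|_{C^2(\overline\Omega)}\le N^{-d}.\tag{3.1}
$$
Then one of the two parts, say $v$, satisfies $\|\nabla v\|\ge M/2$ and $\|\Delta v\|^2+\|v\|_\partial^2\le CM^2/N$. After normalization, its loss is at most $C/N$. It remains to achieve (3.1) with $N$ as large as claimed.

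**Construction with sine networks.** We use the classical low-degree approximation of a decaying exponential; see [15]. Let $\Omega\subset\{0<x_1<2R\}$ and expand
$$
e^{-Nx_1}=\sum_{k\ge0}\gamma_kT_k(1-x_1/R).
$$
Shifting the contour in the Fourier integral of $e^{-NR(1-\cos\varphi)}$ gives $|\gamma_k|\le2e^{NRy^2-ky}$ for $0<y\le1$. Take $N=\varepsilon\Lambda_m$ and $y=m/(2NR)$, so that $1/m\le y\le1$ for large $m$. Let $P(x_1)$ be the sum of the terms with $k<m$. Markov's inequality $\|T_k\|_{C^2[-1,1]}\le Ck^4$ yields
$$
\|P(x_1)e^{iNx_2}-H\|_{C^2(\overline\Omega)}\le CN^2m^5e^{-m^2/(4NR)}=CN^2m^{5-1/(4\varepsilon R)} .
$$
For a small fixed $\varepsilon$, this is at most $N^{-d}/2$.

Now replace $P(x_1)$ by $P((e^{i\eta x_1}-1)/(i\eta))$. The result is a combination of $m$ plane waves, so its real and imaginary parts lie in $\Sigma_m^{\sin}$. It satisfies (3.1) for small $\eta$.

**Construction with tanh networks.** Place the origin at a vertex of the convex hull of $\Omega$. After a rotation, $\Omega\subset\{|x_2|\le Rx_1\}$ for some $R>0$. The function $\lambda(\zeta)=\frac4{\pi R}\arctan\zeta$ maps the unit disc into the strip $|\operatorname{Re}\lambda|<1/R$. It satisfies $\lambda(0)=0$ and $\lambda(\zeta_0)=i$, where $\zeta_0=i\tanh(\pi R/4)$. Expand
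$$
e^{\lambda(\zeta)y}=\sum_{k\ge0}p_k(y)\zeta^k .
$$
Each $p_k$ is a polynomial of degree at most $k$; up to scaling, these are Meixner–Pollaczek polynomials. Fix $r\in(|\zeta_0|,1)$. Cauchy's estimate on $|\zeta|=r$ gives $|p_k^{(j)}(y)|\le Cr^{-k}e^{|y|/R}$ for $j\le2$ and real $y$.

Put $P=\sum_{k\le m-2}\zeta_0^kp_k$ and $\vartheta=|\zeta_0|/r<1$. Since $e^{-Nx_1+N|x_2|/R}\le1$ on $\Omega$,
$$
\|e^{-Nx_1}P(Nx_2)-H\|_{C^2(\overline\Omega)}\le CN^2\vartheta^m .
$$
For $N=\vartheta^{-m/(d+3)}$ and large $m$, this is at most $N^{-d}/2$.

Replacing $x_2$ by $(e^{\eta x_2}-1)/\eta$ in $P$ gives a combination of $m-1$ real exponentials. Each of them is approximated using
$$
e^{-s}=\lim_{\beta\to\infty}\tfrac12e^\beta\big(1-\tanh\tfrac{s+\beta}2\big),
$$
which holds locally in $C^2$. One further neuron represents the sum of the constants. This proves (3.1). ∎

## 4 $H^1$-Stability and Convergence Analysis

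We now show that both constructions are optimal.

**Theorem 4.1 (Stability on smooth domains).** *Under Assumption 1, every $v\in\Sigma_m$, $m\ge2$, satisfies*
$$
\|v-u\|_{H^1(\Omega)}^2\le C\Big(\|\mathcal Lv-f\|^2+\Lambda_m\|v-g\|_\partial^2+m^{-2}\operatorname{App}_m(u)^2\Big),\tag{4.1}
$$
$$
\|v-g\|_{H^1(\partial\Omega)}^2\le C\Big(\|\mathcal Lv-f\|^2+\Lambda_m^2\|v-g\|_\partial^2+\operatorname{App}_m(u)^2\Big).\tag{4.2}
$$

**Theorem 4.2 (Stability on Lipschitz domains).** *On every bounded Lipschitz domain, $\kappa(\Sigma_m)\le e^{Cm}$.*

Theorem 4.2 is proved in Appendix C. Together with Theorem 3.1, these results answer our question.

**Corollary 4.3 (Sharp stability constants).** *As $m\to\infty$,*
$$
\kappa(\Sigma_m^{\sin})\asymp\kappa(\Sigma_m)\asymp\frac{m^2}{\log m}\qquad\text{on every bounded }C^2\text{ domain},
$$
$$
\log\kappa(\Sigma_m^{\tanh})\asymp\log\kappa(\Sigma_m)\asymp m\qquad\text{on every polytope}.
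$$

**Corollary 4.4 (Convergence).** *Under Assumption 1, if $v_i\in\Sigma_{m_i}$ and $\mathcal R_{m_i}(v_i)\to0$, then $v_i\to u$ in $H^1(\Omega)$. For $\mathcal L=-\Delta$, this fails if $\Lambda_m$ is replaced by any weight $o(\Lambda_m)$.*

*Proof.* Increase the $m_i$, if necessary, so that $m_i\to\infty$ while $\mathcal R_{m_i}(v_i)\to0$ still holds. Then apply (4.1). The second claim is Theorem 3.1(1) with $u=0$. ∎

**Remark 4.5 (The example of [1]).** On the disc, $u=1-|x|^2$ belongs to $\Sigma_2$. A ridge sum with standard loss at most $\varepsilon$ and $H^1$ error at least one therefore needs width of order $\sqrt{\varepsilon^{-1}\log\varepsilon^{-1}}$, and this width suffices. For the same solution on a square, the corresponding width has order $\log\varepsilon^{-1}$.

**Remark 4.6 (Sharpness of (4.2)).** On a $C^2$ domain,
$$
\|v\|_{H^1(\Omega)}^2\le C\big(\|\Delta v\|^2+\|v\|_\partial\|v\|_{H^1(\partial\Omega)}\big).
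$$
The networks of Theorem 3.1(1) thus have $\|v\|_{H^1(\partial\Omega)}^2\ge\Lambda_m/C$, while their loss is at most $C/\Lambda_m$. Hence the weight $\Lambda_m^2$ cannot be lowered.

**Remark 4.7 (Depth).** With two hidden layers and arbitrary profiles, three neurons already give $\kappa=\infty$. The functions $\log((x_1-1-\varepsilon)^2+x_2^2)$ are such networks on $\mathbb D$. They are harmonic and bounded in $L^2(\partial\mathbb D)$, but unbounded in $H^1(\mathbb D)$ as $\varepsilon\to0^+$.

### Technical Lemma and Sketch of Proof

The main step is an inverse inequality for solutions that lie close to a ridge sum.

**Proposition 4.8.** *Let $\Omega$ and $A$ satisfy Assumption 1. For all large $m$, all $v\in\Sigma_m$ and all $h\in H^2(\Omega)$ with $\mathcal L_0h=0$,*
$$
\|h\|_{H^1(\Omega)}^2\le C\big(\Lambda_m\|h\|_\partial^2+m^{-2}\|D^2(h-v)\|^2\big),
$$
$$
\|h\|_{H^1(\partial\Omega)}^2\le C\big(\Lambda_m^2\|h\|_\partial^2+\|D^2(h-v)\|^2\big).
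$$

The proof, given in Appendices A and B, has three parts.

- **Estimates on a disc.** The coefficients of a ridge sum in a suitable basis are power sums. Hence its harmonic part above frequency $N$ is controlled by its Laplacian, with the factor $e^{4m^2/N}$ in squared norm.
- **Reduction to two dimensions.** A tangential windowed Fourier transform preserves $\Sigma_m$ and makes the Laplacian nearly two-dimensional. We apply the disc estimates in the resulting planes and average over discs tangent to the boundary.
- **Choice of frequency.** The averaging can absorb a small power of $m$. This permits $N\asymp m^2/\log m$.

*Proof of Theorem 4.1.* Write $v-u=h+z$, where $z\in H^2\cap H_0^1$ solves $\mathcal L_0z=\mathcal L_0(v-u)$. Then $\mathcal L_0h=0$, and $h=v-g$ on $\partial\Omega$. Since $\mathcal Lz=\mathcal Lv-f-\mathbf b\cdot\nabla h-ch$,
$$
\|z\|_{H^2(\Omega)}\le C\big(\|\mathcal Lv-f\|+\|h\|_{H^1(\Omega)}\big).\tag{4.3}
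$$
For $\tilde v\in\Sigma_m$ we have $v-\tilde v\in\Sigma_{2m}$ and $h-(v-\tilde v)=\tilde v-u-z$. Apply Proposition 4.8 with width $M=\max(2m,m_1)$, where $m_1$ is a large constant, and minimize over $\tilde v$:
$$
\|h\|_{H^1(\Omega)}^2\le C\Lambda_M\|v-g\|_\partial^2+CM^{-2}\big(\operatorname{App}_m(u)^2+\|\mathcal Lv-f\|^2+\|h\|_{H^1(\Omega)}^2\big).
$$
Choose $m_1$ so that the last term can be absorbed. Since $\Lambda_M\le C\Lambda_m$, (4.1) follows from (4.3). The second inequality of Proposition 4.8, with (4.3) and the bound just obtained for $h$, gives (4.2). ∎

## 5 Conclusion

On smooth domains, the scalar weight $m^2/\log m$ gives two-layer PINNs the $H^1$ stability for which SSBE was designed. On polytopes, tanh networks require an exponentially large weight. This gives a quantitative reason to use a Sobolev boundary penalty on squares and cubes.

Our results concern the population loss, and the constants depend on the dimension. The lower bounds are for the Laplacian. They use large outer weights, and we do not claim that training finds these networks. For tanh and $\mathrm{ReLU}^3$ on smooth domains we prove the upper bound but do not determine the exact order. Parabolic problems remain to be studied.

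## Appendix A Estimates on the Disc

**Lemma A.1 (Power sums).** *Let $s_q=\sum_{j=1}^m\beta_jz_j^q$ with $|z_j|=1$.*

1. *If $n\ge m$, then $|s_0|^2\le(e^{4m^2/n}-1)\sum_{q=1}^n|s_q|^2$.*
2. *For all $n\ge1$ and $0\le q\le n$, $|s_q|^2\le C\frac{m^2}n\sum_{r=0}^n|s_r|^2$.*

*Proof.* Take $S$ from (F2) with $p=\lfloor n/m\rfloor$, and put $Q(z)=\prod_jS(z/z_j)=\sum_{q=0}^nQ_qz^q$. Then $Q_0=1$ and $\sum_qQ_qs_q=\sum_j\beta_jQ(z_j)=0$. Parseval's identity gives $\sum_q|Q_q|^2\le e^{4m^2/n}$, and Cauchy–Schwarz proves (1).

Part (2) is trivial for $n\le2m^2$. Otherwise, at least $n/2$ indices lie on one side of $q$. Apply (1) to the shifted or reversed sequence and use $e^{8m^2/n}-1\le Cm^2/n$. ∎

**Lemma A.2.** *Let $w$ be a planar ridge sum with $m$ terms, and let $h\in H^2(\mathbb D)$. In this lemma and its proof, all norms are those of $L^2(\mathbb D)$ unless marked otherwise, and $\theta$ is the polar angle.*

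1. *If $0<\eta\le m^{-2}$, then*
$$
\int_{\mathbb D\cap\{1-|x|^2<\eta\}}|\partial_\theta h|^2\le C\big(m\sqrt\eta\,\|\nabla h\|^2+\|\nabla(h-w)\|^2\big).
$$
2. *If $N\ge m$ is an integer and $K=e^{4m^2/N}$, then*
$$
\|D^2h\|^2\le C\big(K\|\Delta h\|^2+K\|D^2(h-w)\|^2+N^2\|\nabla h\|^2\big).
$$

*Proof.* **An orthogonal expansion.** For $n\ge1$ and $a_\alpha=(\cos\alpha,\sin\alpha)$, define polynomials $W_{n,k}$ by
$$
T_n(x\cdot a_\alpha)=\sum_{k=-n,-n+2,\dots,n}W_{n,k}(x)\,e^{-ik\alpha}.
$$
Then $\partial_\theta W_{n,k}=ikW_{n,k}$ and $W_{n,\pm n}=\frac12(x_1\pm ix_2)^n$. On the unit circle the left side equals $\cos n(\theta-\alpha)$, so $W_{n,k}$ vanishes there when $|k|<n$.

By (F1) and $T_n'=nU_{n-1}$,
$$
\int_{\mathbb D}\nabla[T_n(x\cdot a_\alpha)]\cdot\nabla[T_{n'}(x\cdot a_{\alpha'})]=\delta_{nn'}\,\pi n\cos(\alpha-\alpha')\,U_{n-1}(\cos(\alpha-\alpha')).
$$
Comparing Fourier coefficients shows that the gradients $\nabla W_{n,k}$ are mutually orthogonal, with
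$$
\|\nabla W_{n,k}\|^2=\pi n\quad(|k|<n),\qquad\|\nabla W_{n,\pm n}\|^2=\pi n/2 .
$$
Chebyshev's equation says that $(1-|x|^2)\Delta+\partial_\theta^2$ multiplies $T_n(x\cdot a_\alpha)$ by $-n^2$. Therefore $-(1-|x|^2)\Delta W_{n,k}=(n^2-k^2)W_{n,k}$. For $|k|<n$ and $|k'|<n'$, integration by parts gives
$$
\int_{\mathbb D}\frac{W_{n,k}\overline{W_{n',k'}}}{1-|x|^2}=\frac{\pi n}{n^2-k^2}\,\delta_{nn'}\delta_{kk'}.\tag{A.1}
$$
Expanding the profiles in Chebyshev polynomials, we obtain a finite sum
$$
w=\text{const}+\sum_{n,k}\gamma_n(k)W_{n,k},\qquad\gamma_n(k)=\sum_{j=1}^m\beta_{j,n}e^{-ik\alpha_j}.
$$
For each $n$, the sequences $q\mapsto\gamma_n(\pm(n-2q))$ are power sums as in Lemma A.1.

**Proof of (1).** Put $\varepsilon=\sqrt\eta/m\le1$ and split the nonconstant terms of $w$ into three groups. Each group contributes at most $Cm\sqrt\eta\,\|\nabla w\|^2$ to the integral of $|\partial_\theta w|^2$ over the layer.

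- If $n-|k|\ge\varepsilon n$, then $k^2/(n^2-k^2)\le1/\varepsilon$. By (A.1), these terms contribute at most $(\eta/\varepsilon)\|\nabla w\|^2$.
- If $n-|k|<\varepsilon n$ and $n\le1/\varepsilon$, then $|k|=n$. These harmonic monomials have orthogonal gradients on the layer. Each has the fraction $1-(1-\eta)^n\le\eta/\varepsilon$ of its Dirichlet energy there.
- If $n-|k|<\varepsilon n$ and $n>1/\varepsilon$, there are at most $3\varepsilon n$ values of $k$ for each $n$. By Lemma A.1(2), the total Dirichlet energy of these terms is at most $Cm^2\varepsilon\|\nabla w\|^2$.

This proves (1) for $h=w$. The general case follows from the triangle inequality.

**Proof of (2).** Let $\Pi$ be the projection, orthogonal for the Dirichlet form, onto the span of the $W_{n,\pm n}$ with $n\le N$. Let $w^0$ be the sum of the terms of $w$ with $|k|<n$. Then $w^0\in H_0^1(\mathbb D)$ and $\Delta w^0=\Delta w$. For $n>N$, Lemma A.1(1), with $n-1$ in place of $n$, gives
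$$
|\gamma_n(\pm n)|^2\le(K-1)\sum_{|k|<n}|\gamma_n(k)|^2 .
$$
Hence $\|\nabla(w-\Pi w)\|^2\le K\|\nabla w^0\|^2$.

Apply this to the ridge sum $\partial_iw$. Testing $\Delta(\partial_iw)^0=\partial_i\Delta w$ against $(\partial_iw)^0$ shows that $\|\nabla(\partial_iw)^0\|\le\|\Delta w\|$. For $F=\partial_ih$, we obtain
$$
\|\nabla(F-\Pi F)\|^2\le CK\big(\|\Delta h\|^2+\|D^2(h-w)\|^2\big).
$$
The function $\Pi F$ is the harmonic extension of the boundary Fourier modes of $F$ with $1\le|k|\le N$. Using the divergence theorem for $x|F|^2$, we get
$$
\|\nabla\Pi F\|^2\le N\|F\|_{L^2(\partial\mathbb D)}^2\le2N\big(\|F\|^2+\|F\|\|\nabla F\|\big)\le\tfrac12\|\nabla F\|^2+4N^2\|F\|^2 .
$$
Add the last two estimates, absorb $\frac12\|\nabla F\|^2$, and sum over $i$. ∎

## Appendix B Technical Details for Proposition 4.8

### B.1 A Local Estimate

Write $x=(x',x_d)$, and identify $\mathbb R^{d-1}$ with $\mathbb R^{d-1}\times\{0\}$. Let $\psi$ be a $C^2$ function on $\{|x'|<10\}$ with
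$$
\psi(0)=0,\qquad\nabla\psi(0)=0,\qquad\|D^2\psi(x')\|_{\rm op}\le1/100.\tag{B.1}
$$
Put $t(x)=x_d-\psi(x')$ and
$$
U_\rho=\{|x'|<\rho,\ 0<t<\rho^2\},\qquad V_\rho=\{|x|<4,\ t>0,\ |x|<6(\rho+\sqrt t)\}.
$$

**Lemma B.1.** *Let $0<\ell\le\rho\le1/10$, and suppose that $\tau:=\rho\ell\le1/(6m^2)$. Let $N$ and $K$ be as in Lemma A.2. For $h\in C^\infty(\mathbb R^d)$ and $v\in\Sigma_m$,*
$$
\int_{U_\rho}\sqrt t\,|D^2h|^2\le C\int_{V_\rho}\sqrt t\,\Big[(m\sqrt\tau+\rho^2)|D^2h|^2+\Theta\Big],
$$
*where $C$ depends only on $d$ and*
$$
\Theta=K|\Delta h|^2+K|D^2(h-v)|^2+(N^2+K\ell^{-2})|\nabla h|^2 .
$$

*Proof.* **Step 1: Averaging over discs.** Fix a unit vector $\omega\in\mathbb R^{d-1}$. For $q\in\mathbb R^{d-1}$ with $|q|<3\rho$, put $\hat q=(q,\psi(q))$. Let $\mathbb D_q$ be the unit disc in the plane $\hat q+\operatorname{span}(\omega,e_d)$ that is tangent from above to the graph of $\psi$ at $\hat q$. Denote its center by $o_q$.

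For a point of this plane with $x'=q+a\omega$ and $|x|<3$, Taylor's formula gives
$$
1-|x-o_q|^2=\frac{2(t+r)}{\sqrt{1+(\partial_\omega\psi(q))^2}}-|x-\hat q|^2,\qquad|r|\le\frac{a^2}{200}.
$$
Since $|a|\le|x-\hat q|$, it follows that
$$
x\in\mathbb D_q\ \Longrightarrow\ t>0,\quad|x-\hat q|<2\sqrt t,\quad1-|x-o_q|^2\le2t.\tag{B.2}
$$
Conversely, suppose that $0<t\le1/10$ and $a^2\le t/10$. Then $|x-\hat q|^2\le a^2+(t+|a|)^2\le t/2$, so $x\in\mathbb D_q$.

Thus, for fixed $x$, the set of $a$ with $|x'-a\omega|<3\rho$ and $x\in\mathbb D_{x'-a\omega}$ has length at most $4\sqrt t$. Its length is at least $\frac12\sqrt t$ on $U_{2\rho}$, and it is empty outside
$$
V'=\{|x|<3,\ t>0,\ |x|<4\rho+2\sqrt t\}\subset V_\rho .
$$
By Fubini's theorem, every $\Psi\ge0$ satisfies
$$
\frac12\int_{U_{2\rho}}\sqrt t\,\Psi\le\int_{|q|<3\rho}\int_{\mathbb D_q}\Psi\,d\mathcal H^2\,dq\le4\int_{V'}\sqrt t\,\Psi.\tag{B.3}
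$$
The two outer integrals do not depend on $\omega$.

**Step 2: The layer $t<3\tau$.** On $\mathbb D_q\cap\{t<3\tau\}$, (B.2) gives $1-|x-o_q|^2<6\tau$ and $x-o_q=-e_d+O(\rho)$. The angular derivative about $o_q$ therefore satisfies $|\partial_\omega F|\le|\partial_\theta F|+C\rho|\nabla F|$ there. Apply Lemma A.2(1), with $\eta=6\tau$, to the restrictions of $\partial_ih$ and $\partial_iv$. Then (B.3) yields
$$
\int_{U_\rho\cap\{t<3\tau\}}\sqrt t\,|\partial_\omega\nabla h|^2\le C\int_{V_\rho}\sqrt t\,\Big[(m\sqrt\tau+\rho^2)|D^2h|^2+|D^2(h-v)|^2\Big].
$$
Take $\omega=e_1,\dots,e_{d-1}$ and use $\partial_d^2h=\Delta h-\sum_{j<d}\partial_j^2h$. This proves the required bound on $U_\rho\cap\{t<3\tau\}$.

**Step 3: The region $t\ge3\tau$.** Choose a real $\phi\in C_c^\infty(\{y\in\mathbb R^{d-1}:|y|<\ell\})$ with $\int\phi^2=1$ and $\int|\nabla\phi|^2\le C\ell^{-2}$. For $\xi\in\mathbb R^{d-1}$, define
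$$
G_\xi F(x)=(2\pi)^{-(d-1)/2}\int F(x+y)\,\phi(y)\,e^{-i\xi\cdot y}\,dy .
$$
Let $G_\xi^j$ be the same transform with window $\partial_j\phi$. These operators commute with derivatives and preserve ridge sums with $m$ terms. By Plancherel's theorem, for each $x$,
$$
\int|G_\xi F(x)|^2\,d\xi=\int|F(x+y)|^2\phi(y)^2\,dy,\tag{B.4}
$$
and the analogous identity holds for $G_\xi^j$.

Fix $\xi\ne0$, and put $\omega=\xi/|\xi|$ and $Z_\xi^2=\sum_{j<d}|G_\xi^j\nabla h|^2$. If $\zeta\in\mathbb R^{d-1}$ is a unit vector orthogonal to $\xi$, integration by parts in $y$ gives
$$
\partial_\zeta\nabla G_\xi h=-\sum_{j<d}\zeta_jG_\xi^j\nabla h .
$$
Hence the Hessian and Laplacian of $G_\xi h$ in the plane of $\omega,e_d$ differ from the full ones by $O(Z_\xi)$. Lemma A.2(2), applied to $G_\xi h$ and $G_\xi v$ on the shifted disc, gives
$$
\int_{\mathbb D_q+\tau e_d}|G_\xi D^2h|^2\le C\int_{\mathbb D_q+\tau e_d}\Big[K|G_\xi\Delta h|^2+K|G_\xi D^2(h-v)|^2+KZ_\xi^2+N^2|G_\xi\nabla h|^2\Big].
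$$
Average in $q$ using (B.3), and then integrate in $\xi$ using (B.4). With $z=x+y+\tau e_d$ and $\chi=\phi^2+\ell^2|\nabla\phi|^2$, we obtain
$$
\int\phi(y)^2\int_{U_{2\rho}}\sqrt{t(x)}\,|D^2h(z)|^2\,dx\,dy\le C\int\chi(y)\int_{V'}\sqrt{t(x)}\,\Theta(z)\,dx\,dy.\tag{B.5}
$$

It remains to change variables from $x$ to $z$. For $x\in V'$ and $|y|<\ell$, (B.1) implies
$$
|t(z)-t(x)-\tau|\le\frac{\ell(|x'|+\ell)}{100}\le\frac{\ell\big(5\rho+2\sqrt{t(x)}\big)}{100}\le\frac{t(x)+\tau}{10}.
$$
Consequently $t(x)\le2t(z)$ and $z\in V_\rho$. Since $\int\chi\le C$, the right side of (B.5) is at most $C\int_{V_\rho}\sqrt t\,\Theta$.

Conversely, let $z\in U_\rho$ with $t(z)\ge3\tau$, and let $|y|<\ell$. Then $x=z-y-\tau e_d$ satisfies $|x'|<2\rho$ and $t(z)/3\le t(x)\le t(z)$, so $x\in U_{2\rho}$. The left side of (B.5) is therefore at least $3^{-1/2}\int_{U_\rho\cap\{t\ge3\tau\}}\sqrt t\,|D^2h|^2$. Together with Step 2, this proves the lemma. ∎

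### B.2 Weighted Estimates for Solutions

**Lemma B.2.** *Let $h\in H^2(\Omega)$ satisfy $\mathcal L_0h=0$, and put $I=\int_\Omega\delta^{1/2}|D^2h|^2$. Then $\|h\|\le C\|h\|_\partial$. For all sufficiently small $s>0$ and $\beta\in\{0,\frac12\}$,*
$$
\int_\Omega\delta^\beta|\nabla h|^2\le C\big(s^{\beta-1}\|h\|_\partial^2+s^{\beta+3/2}I\big),\qquad
\|\nabla h\|_\partial^2\le C\big(s^{-2}\|h\|_\partial^2+s^{1/2}I\big).\tag{B.6}
$$

*Proof.* Solve $\mathcal L_0\varphi=h$ in $H^2\cap H_0^1$. Green's identity gives $\|h\|^2\le C\|h\|_\partial\|\nabla\varphi\|_\partial\le C\|h\|_\partial\|h\|$.

Next, choose $\varrho\in C^2(\overline\Omega)$ comparable to $\delta$, and test the equation against $\varrho h$:
$$
\int_\Omega\varrho\,A\nabla h\cdot\nabla h=-\frac12\int_\Omega A\nabla\varrho\cdot\nabla(h^2)\le C\big(\|h\|_\partial^2+\|h\|^2\big).
$$
The inequality follows by integrating by parts once more. Thus $\int_\Omega\delta|\nabla h|^2\le C\|h\|_\partial^2$.

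Along an inward normal parametrized by $r$, the function $F=\nabla h$ satisfies
$$
\sup_{0\le r\le2s}|F|^2\le\frac2s\int_s^{2s}|F|^2\,dr+Cs^{1/2}\int_0^{2s}r^{1/2}|F'|^2\,dr .
$$
The integral of the right side over $\partial\Omega$ is at most $C(s^{-2}\|h\|_\partial^2+s^{1/2}I)$. This proves the second estimate in (B.6), and the first on $\{\delta<s\}$. On $\{\delta\ge s\}$, use $\delta^\beta\le s^{\beta-1}\delta$. ∎

### B.3 Proof of Proposition 4.8

Choose
$$
\rho=m^{-1/(d+8)},\qquad N=\lceil4(d+8)\Lambda_m\rceil,\qquad\ell=\rho^{-1/2}/N .
$$
Then $K\le\rho^{-1}$, $K\ell^{-2}\le N^2$ and $m^2\tau\le\rho^{1/2}\log m\to0$. The hypotheses of Lemma B.1 hold for large $m$.

At each $p\in\partial\Omega$, use coordinates $x=\mu\,O_pA(p)^{-1/2}(X-p)$, where $O_p$ is orthogonal and $\mu$ is a large constant independent of $p$. For suitable $O_p$ and $\mu$, the domain agrees in $\{|x|<10\}$ with $\{t>0\}$ for a function $\psi$ satisfying (B.1). On $V_\rho$ we have $t\asymp\delta$, and the equation gives
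$$
|\Delta h|\le C\big(|x|\,|D^2h|+|\nabla h|\big).\tag{B.7}
$$
The distortions of these coordinate maps are bounded uniformly in $p$. By density, Lemma B.1 applies to $h\in H^2(\Omega)$.

Take a maximal $c_1\rho$-separated set of points $p\in\partial\Omega$. It has $O(\rho^{1-d})$ elements. If $c_1,c_2$ are small, the corresponding sets $U_\rho$ cover the layer $\{\delta<c_2\rho^2\}$. A point of this layer that lies in one of the sets $V_\rho$ has $|x|\le C\rho$ in that chart. It therefore lies in only boundedly many of them.

Sum Lemma B.1 over these charts. Inside the layer, use (B.7), bounded overlap and $K\rho^2\le\rho$. Outside it, bound the overlap by the number of charts. This gives
$$
\begin{aligned}
I\le{}&C(\rho+m\sqrt\tau)\,I+CN^2\int_\Omega\delta^{1/2}|\nabla h|^2\\
&+C\rho^{-d}\|D^2(h-v)\|^2+C\rho^{1-d}N^2\|h\|_{H^2(\{\delta\ge c_2\rho^2\})}^2 .
\end{aligned}
$$

We treat the first, second and last terms in turn.

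- For large $m$, the first term is at most $I/4$.
- Apply (B.6) with $\beta=\frac12$ and $s=\varepsilon/N$, for a small fixed $\varepsilon$. The second term is then at most $I/4+CN^{5/2}\|h\|_\partial^2$.
- The interior estimate $\|h\|_{H^2(\{\delta\ge s\})}\le Cs^{-2}\|h\|$ bounds the last term by $C\rho^{-d-7}N^2\|h\|_\partial^2$. Here $\rho^{-d-7}\le N^{1/2}$ for large $m$.

Since $I<\infty$, we conclude that
$$
I\le C\big(N^{5/2}\|h\|_\partial^2+\rho^{-d}\|D^2(h-v)\|^2\big).
$$
Insert this into (B.6) with $\beta=0$ and $s=1/N$. We have $N\asymp\Lambda_m$ and $\rho^{-d}=m^{d/(d+8)}$, so $N^{-3/2}\rho^{-d}\le Cm^{-2}$ and $N^{-1/2}\rho^{-d}\le C$. Together with $\|h\|\le C\|h\|_\partial$, this proves both inequalities. ∎

## Appendix C Proof of Theorem 4.2

Let $v\in\Sigma_m$, with directions $w_j$ normalized to unit length. Let $h$ be harmonic with $h-v\in H_0^1(\Omega)$. Then $\|\nabla(h-v)\|\le C\|\Delta v\|$, and $h$ is continuous on $\overline\Omega$.

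By Dahlberg's theorem [16], harmonic measure on a bounded Lipschitz domain has a density in $L^2(\partial\Omega)$. With Harnack's inequality, this gives
$$
\sup_{\mathcal K}|h|\le C_{\mathcal K}\|v\|_\partial\qquad\text{for each compact }\mathcal K\subset\Omega.\tag{C.1}
$$

Work in a Lipschitz chart $\{x'\in B',\ 0<t\le r\}$, where $t$ is the height above the boundary and $t\asymp\delta$. Fix $i$, and set $F=\partial_ih$ and $G=\partial_i(h-v)\mathbf 1_\Omega$. The operator
$$
\mathcal P=\prod_{j=1}^m\big(\partial_d^2-w_{j,d}^2\Delta\big)
$$
annihilates $\partial_iv$ and acts on harmonic functions as $\partial_d^{2m}$.

Fix $x$ in the chart. Let $\chi$ be the convolution of $m$ smooth radial probability densities at scale $\delta(x)/(4m)$ with the uniform density on $B(0,\delta(x)/4)$. It is supported in $B(0,\delta(x)/2)$. Placing one factor of $\mathcal P$ on each smooth density gives
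$$
\|\mathcal P\chi\|_\infty\le(Cm/\delta(x))^{2m}\,\delta(x)^{-d}.
$$
The mean value property gives $F*\chi=F$ near $x$. Hence
$$
|\partial_d^{2m}F(x)|=|(G*\mathcal P\chi)(x)|\le(Cm/\delta(x))^{2m}\,\mathcal MG(x),
$$
where $\mathcal M$ is the Hardy–Littlewood maximal operator.

Expand $F$ vertically about the height $t=r$ to order $2m-1$. By (C.1) and the Cauchy estimates for harmonic functions, the Taylor polynomial is bounded by $C^m\|v\|_\partial$. Since $(Cm)^{2m}/(2m-1)!\le(C')^m$, the integral form of the remainder yields, in the coordinates $(x',t)$,
$$
|F(x',t)|\le C^m\Big(\|v\|_\partial+\int_t^r\mathcal MG(x',s)\,\frac{ds}s\Big).
$$
Hardy's inequality and the maximal theorem bound the $L^2$ norm of the last integral by $C\|G\|\le C\|\Delta v\|$.

Sum over finitely many charts, and use (C.1) on the rest of the domain. We obtain $\|\nabla h\|\le C^m(\|\Delta v\|+\|v\|_\partial)$, and hence the same bound for $\|\nabla v\|$. Friedrichs' inequality $\|v\|\le C(\|\nabla v\|+\|v\|_\partial)$ completes the proof. ∎
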